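# NONELEMENTARY LOWER BOUNDS FOR THE JACOBI GRADIENT FLOW ON ORTHOGONAL PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jacobi flow of Chu and Driessel, also known as Wegner's flow, moves a symmetric matrix isospectrally down the gradient of its off-diagonal norm. This paper constructs banded orthogonal projections of order $8m$, with entries that are multiples of $1/404$, which the flow diagonalizes only after a time exceeding a tower of $m-2$ twos. The bound extends to the exponential and Cayley discretizations with steps at most $1/2$, and to the singular value flow. The examples are not generic. If a basis for the range of any projection of order $n$ is perturbed by Gaussian noise of size $\sigma\le1$, then with high probability accuracy $\varepsilon$ is reached in time $O(n\log(n/\sigma)+\log(1/\varepsilon))$. The first term is of optimal order for $\sigma\le n^{-2}$.

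**Key words.** Jacobi flow, Wegner flow, projected gradient, saddle points, lower bounds, smoothed analysis

**AMS(MOS) subject classifications.** 65F15, 37N30, 68Q25

## 1. Introduction.

For a real symmetric matrix $X=(x_{ij})$ of order $n$, let $\operatorname{diag}X$ denote its diagonal part and put

$$F(X):=\tfrac12\|X-\operatorname{diag}X\|^2, \tag{1}$$

the norm being that of Frobenius. By projecting the gradient of $F$ onto the isospectral surface, Chu and Driessel [3, Problem C] obtained the *Jacobi flow*

$$dX/dt=[[\operatorname{diag}X,X],X],\qquad X(0)=X_0, \tag{2}$$

where $[A,B]:=AB-BA$. The same equation was later introduced in physics by Wegner [13]. We study its diagonalization time

$$T(X_0,\varepsilon):=\inf\{t\ge0\mid F(X(t))\le\varepsilon\}. \tag{3}$$

According to [3, Theorem 4.2], every nondiagonal stationary point of (2) is a saddle point or a maximizer. Chu and Driessel concluded that such points should be harmless in computation. We ask how far this conclusion can be made quantitative.

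A trajectory may end at a saddle point, and one that starts close enough to a saddle point stays nearby for as long as we please. A meaningful question must therefore limit the precision of the input or make the input random.

**PROBLEM 1.** Suppose that $X_0$ is rational and that $X(t)$ converges to a diagonal matrix. Bound $T(X_0,\varepsilon)$ in terms of $\varepsilon$ and the number of bits of $X_0$.

**PROBLEM 2.** Bound $T(X_0,\varepsilon)$ after a small random perturbation of $X_0$, as in the smoothed analysis of Spielman and Teng [12].

The classical Jacobi method, which (2) is meant to model, needs $O(n^2\log(n/\varepsilon))$ rotations on every matrix of spectral norm at most one [6]. One might expect a polynomial answer to Problem 1 as well. Define

$$\operatorname{tow}(0):=1,\qquad \operatorname{tow}(k+1):=2^{\operatorname{tow}(k)}. \tag{4}$$

We exhibit orthogonal projections of order $8m$, with a fixed bandwidth and a fixed denominator, for which the limit is diagonal and $T(X_0,\frac12)\ge\operatorname{tow}(m-2)$. Thus no elementary bound, that is, no tower of fixed height, answers Problem 1. Small eigenvalue gaps play no role, since the only eigenvalues are $0$ and $1$.

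We then answer Problem 2 for projections, under perturbations of size $\sigma$ that preserve the spectrum. For fixed accuracy the time drops to $O(n\log(n/\sigma))$, and this order is attained when $\sigma\le n^{-2}$.

The closest earlier result on (2) appears to be that of Li and Feng [10]. For distinct eigenvalues they prove almost sure convergence of the flow and of its Cayley discretization from a random basis. They obtain rates near the limit, but no uniform bound on the time needed to get there. The exponential discretization underlies the quantum algorithms of Gluza [5]. Running times of the Toda and QR algorithms on random matrices are studied in [11]. We know of no earlier superpolynomial lower bound for Problem 1.

Slow passage through a chain of saddle points is known in other settings. Du et al. [4] design an objective function on which gradient descent takes exponential time, and Anagnostides et al. [1] design potential games on which fictitious play takes doubly exponential time. From [4] we borrow the idea that waiting at one saddle point shrinks the coordinate needed to leave the next. That a degenerate equilibrium exponentiates such waiting times is familiar from planar dynamics; see [8]. The difficulty here is that the objective function cannot be designed. Moreover, all its saddle points have a direction of negative curvature (compare [10]). We construct an invariant family of matrices within which these directions are unavailable.

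Section 2 collects identities for the flow on projections. The invariant family is built and analyzed in § 3, and Problems 1 and 2 are treated in § 4. In § 5 we consider discrete iterations, distinct eigenvalues, and singular values.

## 2. Preliminaries.

Write $D:=\operatorname{diag}X$ and $d_i:=x_{ii}$. The right-hand side of (2) is $DX^2+X^2D-2XDX$. Hence $d_i'=2\sum_jx_{ij}^2(d_i-d_j)$. Since $\|X\|$ is constant,

$$\frac{d}{dt}F(X(t))=-\sum_{i,j}x_{ij}^2(d_i-d_j)^2. \tag{5}$$

If $X(t)$ solves the differential equation, then so does $aI+bX(b^2t)$. Every matrix with two distinct eigenvalues is thereby reduced to a *projection*, by which we always mean an orthogonal one. A projection satisfies $\sum_jx_{ij}^2=d_i$, so that

$$0\le d_i\le1,\qquad 2F(X)=\sum_i d_i(1-d_i). \tag{6}$$

The last phase of the flow is always fast.

**LEMMA 2.1.** *If $X_0$ is a projection and $F(X_0)\le1/16$, then $F(X(t))\le e^{-t/2}F(X_0)$ for $t\ge0$.*

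*Proof.* By (5) we have $F\le1/16$ throughout. Let $\delta_i:=\min(d_i,1-d_i)$. Then (6) gives $\sum_i\delta_i\le4F\le1/4$.

Divide the indices into two groups according to whether $d_i>1/2$. Both $X$ and $I-X$ are positive semidefinite, so $x_{ij}^2\le\delta_i\delta_j$ for $i\ne j$ in the same group. Such pairs contribute at most $16F^2\le F$ to the sum $\sum_{i\ne j}x_{ij}^2=2F$. The other pairs therefore contribute at least $F$, and they satisfy $|d_i-d_j|\ge3/4$. By (5), $F'\le-\frac9{16}F$. ∎

We shall also use coordinates in which the flow only rescales rows. Fix $\Omega\in R^{n\times r}$ of rank $r$. For $y\in R^n$ let

$$B(y):=\operatorname{diag}\{e^{y_1},\dots,e^{y_n}\}\,\Omega,\qquad \Pi(y):=B(B^TB)^{-1}B^T,$$

and let $d(y)\in[0,1]^n$ be the vector of diagonal entries of $\Pi(y)$. Along a curve $y(t)$, with $E:=\operatorname{diag}\{y_1',\dots,y_n'\}$, the product rule gives

$$\Pi'=E\Pi+\Pi E-2\Pi E\Pi=[[E,\Pi],\Pi]. \tag{7}$$

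Consequently $X(t)=\Pi(y(t))$ follows the Jacobi flow whenever

$$dy/dt=d(y). \tag{8}$$

Descriptions of this kind are standard for double bracket flows on projections [7]. A related scaling flow, which equalizes the diagonal instead, is analyzed in [9].

From (7) we also read off $\partial d_i/\partial y_i=2d_i(1-d_i)$. By (6), the divergence of (8) is a multiple of the objective function:

$$\operatorname{div}d(y)=4F(\Pi(y)). \tag{9}$$

## 3. Central construction.

Let $m\ge2$. Consider the ladder graph with vertices $(i,a)$, where $1\le i\le m$ and $a\in\{0,1\}$. Call a vertex *high* if $i+a$ is even and *low* otherwise. Each edge receives a position and a color:

* The *rung* joining $(i,0)$ to $(i,1)$ has position $2i-1$ and color 1.
* The *rail* joining $(i,a)$ to $(i+1,a)$ has position $2i$. Its color is 2 for odd $i$ and 3 for even $i$.

Every edge has one high end and one low end. Two different edges are *neighbors*, written $e\sim f$, if they share a vertex. Neighbors have different colors. A rung at position $\ell$ has two neighbors at each of the positions $\ell\pm1$. A rail at position $\ell$ has one neighbor at each of the positions $\ell\pm1,\ell\pm2$. Positions outside $[1,2m-1]$ are omitted.

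Let $n:=8m$, and index the coordinates by pairs $(p,c)$, where $p$ is a vertex and $c\in\{1,2,3,4\}$. Given an angle $\theta_e\in(0,\pi/2)$ for each edge, define $Y(\theta)$ as a direct sum of blocks of order two and one. An edge $e$ of color $c$, with high end $p$ and low end $q$, contributes

$$\begin{pmatrix}\sin^2\theta_e&\sin\theta_e\cos\theta_e\\ \sin\theta_e\cos\theta_e&\cos^2\theta_e\end{pmatrix} \tag{10}$$

on the coordinates $(p,c),(q,c)$. Each remaining coordinate contributes the block $1$ if its vertex is high and $0$ if it is low.

With $\mathbf 1:=(1,1,1,1)^T$, the matrix $H:=I_4-\frac12\mathbf 1\mathbf 1^T$ is symmetric and orthogonal, and all its entries are $\pm\frac12$. Let $W$ act as $H$ on the four coordinates of each vertex. Our family of projections is

$$X(\theta):=WY(\theta)W. \tag{11}$$

We now calculate the flow on this family. Put $u_e:=\sin^2\theta_e$ and $z_e:=\tan^2\theta_e$, so that $u_e=z_e/(1+z_e)$. The $4\times4$ principal submatrix of $Y$ at a vertex is diagonal. Conjugation by $H$ replaces each of its diagonal entries by their mean. Thus $D=\operatorname{diag}X(\theta)$ is scalar at each vertex, with values

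$$d_p=1-\frac14\sum_{f\ni p}(1-u_f)\quad(p\text{ high}),\qquad d_q=\frac14\sum_{f\ni q}(1-u_f)\quad(q\text{ low}). \tag{12}$$

For an edge $e$ with high end $p$ and low end $q$, set

$$h_e:=4(d_p-d_q)=2+2u_e-\sum_{f\sim e}(1-u_f). \tag{13}$$

Since $D$ commutes with $W$, we have $[D,X]=W[D,Y]W$. The matrix $[D,Y]$ vanishes except for the blocks

$$\begin{pmatrix}0&w_e\\-w_e&0\end{pmatrix},\qquad w_e:=\tfrac14h_e\sin\theta_e\cos\theta_e. \tag{14}$$

Such a block rotates the vector $(\sin\theta_e,\cos\theta_e)^T$ at the rate $\theta_e'=w_e$. Therefore the solutions of the system $\theta_e'=w_e$ give solutions of (2). The angles stay in $(0,\pi/2)$, and

$$(\log z_e)'=\tfrac12h_e. \tag{15}$$

Formula (13) explains the design. Call an edge *unturned* if $u_e\approx0$ and *turned* if $u_e\approx1$. An unturned edge with three or more unturned neighbors is driven toward $u_e=0$ exponentially fast. When exactly two unturned neighbors remain, the constant term in (13) cancels. The edge can then turn, but only in a time of order $1/u_e$. The ladder releases its edges in this way one position after another.

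To cover discrete iterations at the same time, we analyze a slightly more general equation. Let $\Gamma$ be either $[0,\infty)$ or an unbounded increasing sequence that starts at $0$ and has gaps at most $1/2$. Let $t^-$ be the largest element of $\Gamma$ not exceeding $t$. We call positive, continuous, piecewise smooth functions $z_e(t)$ *admissible* if

$$(\log z_e)'(t)=\tfrac12\gamma_e(t)\,h_e(t^-),\qquad \tfrac13\le\gamma_e(t)\le2. \tag{16}$$

The flow corresponds to $t^-=t$ and $\gamma_e=1$.

**LEMMA 3.1.** *For admissible functions, $X(\theta(t))$ converges to a diagonal matrix.*

*Proof.* We show by induction on the position of $e$ that $1-u_e(t)$ decays exponentially. Let $g(t)$ be the sum of $1-u_f(t^-)$ over the neighbors $f$ of smaller position. This sum is empty for the first rung. In general it is integrable on $[0,\infty)$, by the induction hypothesis and $t^-\ge t-\frac12$.

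The edge $e$ has at most two other neighbors. Hence $h_e(t^-)\ge2u_e(t^-)-g(t)$, and

$$(\log z_e)'(t)\ge\tfrac13u_e(t^-)-g(t). \tag{17}$$

It follows that $z_e$, and therefore $u_e$, has a positive lower bound. A second use of (17) shows that $\log z_e$ grows at least linearly. Since $1-u_e\le1/z_e$, the induction is complete.

Thus $Y$ tends to the matrix that equals $I_4$ at high vertices and $0$ at low vertices. This diagonal matrix commutes with $W$, so it is also the limit of $X$. ∎

**LEMMA 3.2.** *Let $k\ge2$. Suppose that admissible functions satisfy $z_e(0)\le1/100$ for all edges in some $2k-1$ consecutive positions of the ladder. Then*

$$\|X(\theta(t))-\operatorname{diag}X(\theta(t))\|>6/5\qquad\text{for }0\le t\le\operatorname{tow}(k-2). \tag{18}$$

*Proof.* For $1\le j\le k-1$, remove $j-1$ positions from each end of the given range. Let $E_j$ be the set of edges in the remaining $2(k-j)+1$ positions, and put $M_j:=\max_{e\in E_j}z_e$.

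Each $E_j$ spans at least three positions, so every edge of $E_j$ has at least two neighbors in $E_j$. If $j\le k-2$, then $E_j$ spans at least five positions, and every edge of $E_{j+1}$ has at least three neighbors in $E_j$. In (13) we discard the other terms $1-u_f\ge0$ and use $u_f\le z_f$. This gives

$$h_e\le4M_j\quad(e\in E_j), \tag{19}$$

$$h_e\le5M_j-1\quad(e\in E_{j+1},\ j\le k-2). \tag{20}$$

Set $a_j:=\operatorname{tow}(j-1)$ and $\mu_j:=1/(100a_j)$. We construct times $t_j\in\Gamma$, for $1\le j\le k-1$, such that $M_j(t_j)\le\mu_j$. Take $t_1:=0$.

Given $t_j$, we claim that

$$M_j<2\mu_j\quad\text{on }I_j:=[t_j,\ t_j+1/(12\mu_j)]. \tag{21}$$

Otherwise let $t^*$ be the first time in $I_j$ at which $M_j=2\mu_j$. For $t\in[t_j,t^*]$ we have $t^-\in[t_j,t^*]$. By (16) and (19), $(\log z_e)'\le8\mu_j$ on this interval for all $e\in E_j$. Hence $M_j(t^*)\le e^{2/3}\mu_j<2\mu_j$, a contradiction.

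If $j\le k-2$, let $t_{j+1}$ be the last element of $\Gamma$ in $I_j$. Then

$$t_{j+1}-t_j\ge\tfrac{100}{12}a_j-\tfrac12\ge7a_j.$$

By (21), $M_j\le1/50$ on $I_j$. For $e\in E_{j+1}$, (20) gives $h_e\le-9/10$ there, and so $(\log z_e)'\le-3/20$. Therefore

$$M_{j+1}(t_{j+1})\le\mu_je^{-21a_j/20}\le\tfrac1{100}2^{-a_j}=\mu_{j+1}.$$

This completes the construction of the times $t_j$.

The intervals $I_1,\dots,I_{k-1}$ cover $[0,\operatorname{tow}(k-2)]$. Fix $e\in E_{k-1}$, with high end $p$ and low end $q$. This edge belongs to every $E_j$, so $u_e\le1/50$ throughout that period. Since all degrees are at most three, (12) places both $d_q$ and $1-d_p$ in $[0.245,\,0.75]$. Each of the eight coordinates at $p$ and $q$ thus contributes more than $0.18$ to the sum in (6). Hence $2F>1.44$, which is (18). ∎

## 4. Applications.

We now return to the two problems of § 1.

**PROBLEM 1.** Choose $\tan\theta_e=1/10$ for every edge, and call the resulting matrix (11) $A_m$. Every block (10) is then

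$$\frac1{101}\begin{pmatrix}1&10\\10&100\end{pmatrix},$$

so the entries of $A_m$ are multiples of $1/404$. Order the vertices as $(1,0),(1,1),(2,0),(2,1),\dots$. Adjacent vertices are at most two places apart, so the $(i,j)$ entry of $A_m$ vanishes for $|i-j|>11$. Lemma 3.1 and Lemma 3.2 with $k=m$ now yield our main result.

**THEOREM 4.1.** *For every $m\ge2$, the matrix $A_m$ is a projection of order $8m$ and half-bandwidth at most $11$, and $404A_m$ is an integer matrix. The Jacobi flow starting at $A_m$ converges to a diagonal matrix, and*

$$T(A_m,\tfrac12)\ge\operatorname{tow}(m-2). \tag{22}$$

*Remark.* Already for $n=56$ the time exceeds $2^{65536}$. Also, $F(A_m)\le m$ by (6). It follows from (5) that $\|[D,X]\|^2\le m/\operatorname{tow}(m-2)$ at some time when $F>1/2$. A stopping test on the projected gradient with any practical tolerance would therefore end the exact trajectory far from its limit.

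The angles need not be tuned. Suppose that they are independent and uniform on $(0,\pi/2)$. Each event $z_e(0)\le1/100$ then has probability $(2/\pi)\arctan(1/10)>1/16$.

Let $k:=\lfloor(\log_2m)/13\rfloor$, with $m$ so large that $k\ge2$. The ladder contains $\lfloor m/k\rfloor$ disjoint ranges of $2k-1$ positions, each with at most $3k$ edges. Independently of the others, each range satisfies the hypothesis of Lemma 3.2 with probability at least $2^{-12k}\ge m^{-12/13}$. The probability that none does is at most $\exp(-\lfloor m/k\rfloor m^{-12/13})$. We obtain a bound that is still nonelementary in $n$.

**THEOREM 4.2.** *Let $X_0=X(\theta)$ with independent uniform angles. The Jacobi flow converges to a diagonal matrix, and with probability tending to one as $m\to\infty$,*

$$T(X_0,\tfrac12)\ge\operatorname{tow}\big(\lfloor(\log_2m)/13\rfloor-2\big). \tag{23}$$

**PROBLEM 2.** Let $1\le r<n$ and $0<\sigma\le1$. Let $V\in R^{n\times r}$ have rows $v_i$ of length at most one, and let $G$ have independent standard normal entries. We take

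$$X_0:=\text{the projection onto the range of }V+\sigma G. \tag{24}$$

To perturb a given projection, choose the columns of $V$ to be an orthonormal basis of its range. The choice $V=0$ gives a uniformly distributed projection of rank $r$.

Our argument compares the expansion of volume in (9) with the bounded speed in (8). Volume expansion in logarithmic coordinates has been used in a similar spirit for learning dynamics by Cheung and Piliouras [2].

Write the $i$th row of $V+\sigma G$ as $e^{y_i}\omega_i$, with $\omega_i$ a unit vector. The matrix $\Omega$ with rows $\omega_i$ has rank $r$ almost surely, and $X_0=\Pi(y)$.

Fix $\Omega$, numbers $t,\eta>0$, and a unit cube in $R^n$ with integer vertices. Let $S$ be the set of initial values $y$ in this cube for which $F(X(t))\ge\eta$. Along the trajectories from $S$ we have $F\ge\eta$ on all of $[0,t]$. By (9) and Liouville's formula, the image of $S$ at time $t$ has volume at least $e^{4\eta t}\operatorname{vol}S$. On the other hand, $d(y)\in[0,1]^n$, so the image lies in a cube of side $1+t$. Therefore

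$$\operatorname{vol}S\le(1+t)^ne^{-4\eta t}. \tag{25}$$

It remains to convert volume into probability. The pairs $(y_i,\omega_i)$ are independent, with densities

$$f_i(s,\omega)=e^{rs}\varphi_i(e^s\omega),$$

where $\varphi_i$ is the density of $v_i+\sigma g$ and $g$ is standard normal in $R^r$. The measure $d\omega$ is surface measure, or counting measure if $r=1$. At the point $e^s\omega=v_i+\sigma g$ we have

$$\partial_s\log f_i=r-|g|^2-\langle v_i,g\rangle/\sigma.$$

The mean square of this quantity is $2r+|v_i|^2/\sigma^2$. The maximum of $f_i(\cdot,\omega)$ on a unit interval is at most the integral of $f_i+|\partial_sf_i|$ over that interval. Consequently

$$\int\sum_{\ell\in\mathbb Z}\ \max_{\ell\le s\le\ell+1}f_i(s,\omega)\,d\omega\le\kappa:=1+\sqrt{2r+\sigma^{-2}}. \tag{26}$$

On each cube we bound the joint density by the product of these maxima and apply (25). Summing over the cubes and integrating over $\Omega$ gives

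$$\operatorname{Prob}\{F(X(t))\ge\eta\}\le\big(\kappa(1+t)\big)^ne^{-4\eta t}. \tag{27}$$

Now put $N:=n/\sigma\ge2$, $\eta:=1/16$, and $t:=60n\log N$. Then $\kappa\le N+2\le N^2$ and $1+t\le64N^2\le N^8$. The right-hand side of (27) is at most $N^{10n}N^{-15n}$. Combining this with Lemma 2.1, we arrive at the following estimate.

**THEOREM 4.3.** *For the random projection* (24), *inequality* (27) *holds for all $t,\eta>0$. With probability at least $1-(\sigma/n)^{5n}$,*

$$T(X_0,\varepsilon)\le60\,n\log(n/\sigma)+2\log(1/\varepsilon)\qquad\text{for all }0<\varepsilon<1. \tag{28}$$

To see that the first term is needed, let $n\ge6$, $\sigma\le n^{-2}$, $r=1$, and $V=n^{-1/2}(1,\dots,1)^T$. Here $d_i$ is proportional to $e^{2y_i}$, and (8) gives

$$(\log(d_i/d_j))'=2(d_i-d_j).$$

In particular, the order of the $d_i$ is preserved. Let $\rho:=\log(d_{\max}/d_{\min})$. Since $d_{\min}\le1/n$,

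$$\rho'=2d_{\min}(e^\rho-1)\le4\rho/n\qquad\text{as long as }\rho\le1. \tag{29}$$

With probability at least $1-ne^{-n/2}$, all entries of $G$ have modulus at most $\sqrt n$. The entries of $\sqrt n(V+\sigma G)$ then differ from $1$ by at most $n\sigma\le\sqrt\sigma\le1/6$. Thus

$$\rho(0)\le2\log\frac{1+\sqrt\sigma}{1-\sqrt\sigma}\le5\sqrt\sigma.$$

By (29), $\rho\le1$ as long as $5\sqrt\sigma\,e^{4t/n}\le1$. During this period $d_{\max}\le e/n<1/2$, and $2F=1-\sum_id_i^2>1/2$. This proves a matching lower bound.

**THEOREM 4.4.** *Let $n\ge6$, $\sigma\le n^{-2}$, $r=1$, and $V=n^{-1/2}(1,\dots,1)^T$ in* (24). *With probability at least $1-ne^{-n/2}$,*

$$T(X_0,\tfrac14)\ge\frac n8\log\frac1{25\sigma}. \tag{30}$$

*Remark.* In this range of $n$ and $\sigma$, and for fixed $\varepsilon\le1/4$, the worst smoothed time on projections is therefore of exact order $n\log(1/\sigma)$. In this sense the expectation of [3] is correct for projections. Our proof depends on the identity $X^2=X$ through (7). We do not know whether a polynomial smoothed bound holds for three or more distinct eigenvalues.

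## 5. Extensions.

We first replace the flow by the iteration

$$X_{j+1}=U_jX_jU_j^T,\qquad K_j:=\alpha_j[\operatorname{diag}X_j,X_j], \tag{31}$$

where $U_j=\exp K_j$ as in [5], or $U_j=(I-\frac12K_j)^{-1}(I+\frac12K_j)$ as in [10]. Assume that

$$0<\alpha_j\le\tfrac12,\qquad\sum_j\alpha_j=\infty. \tag{32}$$

By (14), one step from $X(\theta)$ adds $\alpha_jw_e$ to $\theta_e$ in the first case, and $2\arctan(\alpha_jw_e/2)$ in the second. Write $s(\theta):=\sin\theta\cos\theta$, and note that $|h_e|\le4$. In both cases the increment has the form

$$\Delta\theta_e=\tfrac14\beta\alpha_jh_e\,s(\theta_e),\qquad\tfrac12\le\beta\le1,$$

so that $|\Delta\theta_e|\le s(\theta_e)/2$.

Since $|s'|\le1$, every $\xi$ between the old and new angles satisfies $\frac12s(\theta_e)\le s(\xi)\le\frac32s(\theta_e)$. In particular, the new angle lies in $(0,\pi/2)$. By the mean value theorem, for one such $\xi$,

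$$\Delta\log z_e=\frac{2\Delta\theta_e}{s(\xi)}=\tfrac12\gamma\alpha_jh_e,\qquad\gamma:=\frac{\beta s(\theta_e)}{s(\xi)}\in[\tfrac13,2].$$

Let $\Gamma$ consist of $0$ and the partial sums of the $\alpha_j$, and interpolate $\log z_e$ linearly. The resulting functions are admissible, so both lemmas of § 3 apply.

**THEOREM 5.1.** *Under assumption* (32), *either iteration* (31) *starting at $A_m$ converges to a diagonal matrix, but $F(X_j)>1/2$ for all $j\le2\operatorname{tow}(m-2)$.*

Next we separate the eigenvalues. Assign a number $\nu_b$ to each block $b$ of $Y$. Let $C_0$ be the diagonal matrix that equals $\nu_bI$ on block $b$. We require its four entries at each vertex to sum to zero, and put $C:=WC_0W$.

Then $\operatorname{diag}C=0$, and $C$ commutes with every $X(\theta)$ and every $\operatorname{diag}X(\theta)$. If $X(t)$ is the flow from $A_m$, it follows that $X(t)+C$ is the flow from $A_m+C$.

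No edge has color 4. The constraints can thus be solved for the values at the coordinates $(p,4)$, leaving all other $\nu_b$ free. Each dependent value is minus the sum of three free variables, and different vertices give different triples. The $\nu_b$ are therefore pairwise different linear forms in the free variables. The product of their differences is a nonzero polynomial of degree less than $n^2$. It is nonzero at some point with coordinates in $\{1,\dots,n^2\}$. At that point the $\nu_b$ are distinct integers of modulus at most $3n^2$.

Given $0<\varepsilon\le1/5$, divide these integers by the least power of two exceeding $3n^{5/2}/\varepsilon$. Then $\|C\|\le\varepsilon$. Each block contributes the eigenvalue $\nu_b$, the eigenvalue $1+\nu_b$, or both, so the eigenvalues of $A_m+C$ are distinct. By (18), the off-diagonal norm of $X(t)+C$ exceeds $1$ up to time $\operatorname{tow}(m-2)$. By Lemma 3.1, $F(X(t)+C)$ tends to $\frac12\|C\|^2<\varepsilon$. We have established the following.

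**THEOREM 5.2.** *For every $m\ge2$ and $0<\varepsilon\le1/5$ there is a rational symmetric matrix $X_0$ of order $8m$, with distinct eigenvalues, spectral norm at most $6/5$, and entries of $O(\log(m/\varepsilon))$ bits, such that*

$$\operatorname{tow}(m-2)\le T(X_0,\tfrac12)\le T(X_0,\varepsilon)<\infty. \tag{33}$$

*Remark.* Here the prescribed accuracy is eventually attained, but the limit is not exactly diagonal. We do not claim a tower bound for matrices that have both distinct eigenvalues and an exactly diagonal limit.

Finally, Chu and Driessel [3, (65)] propose to find singular values by following

$$dX/dt=\tfrac12\{(DX^T-XD^T)X-X(D^TX-X^TD)\},\qquad D=\operatorname{diag}X. \tag{34}$$

For symmetric $X$ the right-hand side is $\frac12[[D,X],X]$. A symmetric initial matrix therefore follows (2) at half speed. Adding $I$ to $A_m$ makes the matrix positive definite and only translates its trajectory.

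**THEOREM 5.3.** *The flow* (34) *starting at $I+A_m$, whose singular values are $1$ and $2$, converges to a diagonal matrix, but $F(X(t))>1/2$ for $0\le t\le2\operatorname{tow}(m-2)$.*
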